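# Empirical Bayes Selects a Penalty of Order $n^{4/7}$ for MAP Inference of Random Dot Product Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The trace-penalized cone program of Wu, Palmer, and DeFord computes the mode of a posterior distribution for a random dot product graph (RDPG). We ask which value of the penalty $C$ the underlying Bayesian model prefers. For dense RDPGs of fixed dimension, we determine the leading term of the log marginal likelihood ratio, including its constant. It is the sum of the prior cost of the true latent vectors and the cost of signed triangles that the prior predicts but the graph lacks. Over penalties above the noise level, the marginal likelihood is therefore maximized at an explicit multiple of $n^{4/7}$. For $G(n,p)$ the multiple is $p^{-4/7}(1-p)^{-3/7}$. At this penalty the MAP estimate has error of order $n^{-3/7}$, while the posterior concentrates at distance of order $n^{-1/14}$ from the truth, which is polynomially worse than for other members of the same family of priors. The analysis of the marginal likelihood and the posterior extends to Gaussian priors in latent dimension $d$ between $n^{3/4}$ and $n^{4/3}$, where the selected penalty has order $(dn)^{2/7}$.

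**Key words.** random dot product graph, maximum a posteriori, empirical Bayes, marginal likelihood, Wishart prior, signed triangles, posterior contraction

**AMS subject classifications.** 62C12, 62F15, 05C80, 60B20

## 1. Introduction

In a random dot product graph, each node carries a latent vector, and the probability of an edge is an inner product. The dimension of the vectors is rarely known. Wu, Palmer, and DeFord [18] avoid choosing it by maximizing the likelihood over all positive semidefinite (PSD) probability matrices, with a penalty of $C$ times the trace. They interpret the solution as a maximum *a posteriori* (MAP) estimate and tune $C$ with an empirical spectral criterion.

A Bayesian model comes with its own way of tuning a hyperparameter: choose the value under which the observed graph is most probable. It is natural to ask what this rule does here. One might expect $C\approx\sqrt n$, the operator norm of the noise, or $C\approx n$, the value at which the prior's latent vectors have the right length.

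We show that the answer is $n^{4/7}$. A typical draw from the prior is the Gram matrix of $n$ random vectors in about $n$ dimensions. Its off-diagonal entries are small, and the Bernoulli noise hides their variance completely. It does not hide their correlation around triangles. The marginal likelihood raises $C$ to suppress this correlation, until doing so costs too much prior mass at the true latent vectors.

### 1.1. Preliminaries

Fix $r\ge1$ and $\epsilon>0$. The true probability matrix is $P=XX^\top$ with $X\in\mathbb R^{n\times r}$, and we assume that
$$\epsilon\le P_{ij}\le1-\epsilon\qquad\text{for all } i,j,\text{ including } i=j. \tag{1.1}$$
The letters $e,f$ denote pairs $ij$ with $i<j$, and $\prec$ is the lexicographic order on pairs. Let $\mathcal F$ be the set of PSD matrices with off-diagonal entries in $[0,1]$. For $M\in\mathcal F$, put
$$p_M(A)=\prod_e M_e^{A_e}(1-M_e)^{1-A_e}.$$
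We also regard $p_M$ as a measure on graphs. The observed adjacency matrix $A$ has law $p_P$.

We write $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_*$ for the operator, Frobenius, and nuclear norms, and $\circ$ for the entrywise product. The matrix $Y^{\rm off}$ is $Y$ with its diagonal set to zero. Error is measured by
$$\rho(M)=\frac{\|(M-P)^{\rm off}\|_F}{\sqrt{n(n-1)}}.$$
Positive constants $K,c$, and those implicit in $\lesssim$ and $\asymp$, depend only on parameters declared fixed. We always take $n$ large, and "with high probability" means with probability tending to one.

### 1.2. The prior behind the cone program

With its likelihood summed over ordered pairs, the program of [18] is
$$P^*_C\in\operatorname*{arg\,max}_{M\in\mathcal F}\ \ 2\log p_M(A)-C\operatorname{tr}M. \tag{REG}$$
This is the posterior mode for the prior with Lebesgue density proportional to $\exp(-\frac C2\operatorname{tr}M)$ on $\mathcal F$.

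**Definition 1.1.** Let $g$ be an $n\times d$ standard Gaussian matrix. We write $\mathcal W_C$ for the law of $gg^\top/C$, and $\Pi_C$ for $\mathcal W_C$ conditioned on $\mathcal F$.

For $d\ge n$, the Wishart density is proportional to $(\det M)^{(d-n-1)/2}\exp(-\frac C2\operatorname{tr}M)$. So *the prior of* (REG) *is the case $d=n+1$*. Other values of $d$ give the usual Gaussian factor priors [14], which produce the same penalty in latent coordinates. We treat them together: fix $\eta\in(0,1/4)$ and assume throughout that
$$n^{3/4+\eta}\le d\le n^{4/3-\eta}.$$

### 1.3. Evidence and empirical Bayes estimate

The *evidence*, or marginal likelihood, and its *regret* against the true model are
$$m_C(A)=\int p_M(A)\,d\Pi_C(M),\qquad R_C=\log\frac{p_P(A)}{m_C(A)}.$$
The empirical Bayes penalty is
$$\widehat C\in\operatorname*{arg\,max}_{C\ge C_-}\ m_C(A),\qquad C_-=\sqrt{n+d}\,\log n. \tag{EB}$$
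For $d=n+1$, the cutoff $C_-$ lies just above the noise level $\sqrt n$. Remark 3.3 shows that some cutoff is necessary.

The answer depends on $P$ through two numbers. With $w_{ij}=1/(P_{ij}(1-P_{ij}))$, let
$$T=\operatorname{tr}P\asymp n,\qquad V=\sum_{i<j<k}w_{ij}w_{jk}w_{ik}\asymp n^3,$$
and define
$$F(C)=\frac{CT}{2}+\frac{d^2V}{2C^6},\qquad C_*=\operatorname*{arg\,min}_{C>0}F(C)=\Big(\frac{6d^2V}{T}\Big)^{1/7}. \tag{1.2}$$

### 1.4. Related work

The analysis in [18] concerns the mode and does not integrate over the prior. When the latent dimension is known, Xie and Xu [19] obtain posterior contraction at rate $n^{-1/2}$. Empirical priors and evidence calculations for low-dimensional graph models appear in [15, 17]. For Gaussian matrix factorization, Nakajima et al. [11] solve a variational approximation to empirical Bayes. We work with the exact evidence, under a prior whose dimension grows polynomially in $n$.

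Rousseau and Szabó [13] give a general theory of marginal likelihood maximizers. Under testing and entropy conditions, they locate the maximizer through prior small-ball probabilities and show that its posterior essentially attains the best rate in the family. That conclusion fails in our model. Earlier negative results concern sparse vectors: the posterior associated with the lasso can be much worse than its mode [4], and empirical Bayes with Laplace slabs can be suboptimal [3].

Signed triangles were introduced by Bubeck, Ding, Eldan, and Rácz [2] to detect high-dimensional geometry. For smooth connection functions, the detection problem was studied by Liu and Rácz [8] and by Mao, Wu, and Xu [10]. The latter find the sharp threshold by analyzing the latent posterior inside a chain rule for relative entropy; see also [5]. Signed triangles also govern the likelihood estimates of Hunter, Milojević, and Sudakov [6] and the optimal tests of Mao and Wee [9]. These works are the closest to ours in technique. They are aimed at the detection threshold against an Erdős–Rényi graph. We need the likelihood ratio far beyond that threshold, at samples from an inhomogeneous model for which it is as small as $\exp(-\Theta(n^{11/7}))$, and with a prior that must also fit the unknown signal.

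Our upper bound on the regret borrows the innovation process of filtering theory [7]. It also uses an integration by parts in the spirit of the random walk representation of spin systems [1].

### 1.5. Main contributions

We prove that $R_C=(1+o(1))F(C)$ in probability (Theorem 3.1) and deduce that $\widehat C/C_*\to1$ (Theorem 3.2). We then find the radius at which the empirical Bayes posterior concentrates (Theorem 3.4) and the order of the error of its mode (Proposition 3.5).

The main work is in the two matching bounds of Section 2. One is a large deviation estimate for signed triangles that holds for all but an extremely small part of the prior. The other is a coupling in which the excess latent coordinates keep their Gaussian law while the graph has exactly its true law. Examples and open questions follow in Sections 4 and 5.

## 2. Two bounds on the evidence

For $C\ge C_-$ we use the abbreviations
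$$q=\frac{\sqrt{n+d}}{C}\le\frac1{\log n},\qquad \delta=q(\log n)^{3/4},\qquad\theta=\frac d{C^3}.$$
Thus $F(C)=(CT+\theta^2V)/2$ and $\theta\sqrt n\le q^3$. In particular $\theta^2V=o(n^2)$.

Here is the meaning of the second term of $F$. Under $\mathcal W_C$ we have $\mathbb E[M_{ij}M_{jk}M_{ki}]=\theta$ for distinct $i,j,k$. The prior therefore predicts a weighted signed triangle count near $\theta V$, with fluctuations $\sqrt V$, whereas the true count is centered at zero. A Gaussian deviation of this size would cost $\theta^2V/2$. The bounds below confirm this heuristic.

We begin with elementary properties of the prior.

**Lemma 2.1.** *The following hold uniformly for $C\ge C_-$.*

1. *If $z$ is a standard Gaussian matrix with $n$ rows and at most $d$ columns, then $\max_e|(zz^\top/C)_e|\le\delta$ with probability $1-n^{-\omega(1)}$.*
2. *$\mathcal W_C(\mathcal F)\ge\frac12\exp(-\delta Cn)$, and $\delta Cn=o(\min\{Cn,n^2\})$.*
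3. *If $C'\le C\le(1+\frac1{nd})C'$, then $\Pi_C\le2\Pi_{C'}$ as measures.*

*Proof.* By Bernstein's inequality, each entry violates the first claim with probability at most $2\exp(-c(\log n)^{3/2})$.

For the second, require every entry in the first column of $g$ to lie in $[\sqrt{\delta C},\sqrt{2\delta C}]$. Since $\delta C\to\infty$, this has probability at least $\exp(-\delta Cn)$. Apply the first claim to the other columns. All off-diagonal entries of $gg^\top/C$ then lie in $[0,3\delta]\subset[0,1]$. The estimate on $\delta Cn=n\sqrt{n+d}(\log n)^{3/4}$ is immediate.

For the third, comparing the densities of $g/\sqrt C$ and $g/\sqrt{C'}$ gives $\mathcal W_C\le(C/C')^{nd/2}\mathcal W_{C'}$. Also $\mathcal W_C(\mathcal F)\ge\mathcal W_{C'}(\mathcal F)$, since $\mathcal F$ is closed under shrinking. ∎

We call the points $C_-(1+\frac1{nd})^k\le n^3$, for $k\ge0$, *the grid*. There are polynomially many of them.

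The next three propositions are proved in Appendices A and B.

**Proposition 2.2.** *For each fixed $\gamma\in(0,1)$ there is $c>0$ such that, with high probability,*
$$R_C\ge\min\{(1-\gamma)F(C),\,cn^2\}\qquad\text{simultaneously for all } C\ge C_-.$$

The same argument describes the matrices that can contribute to the evidence.

**Proposition 2.3.** *There are a set $\mathcal T$ of graphs with $p_P(\mathcal T)\to1$ and sets $\mathcal G_C$ of matrices such that, uniformly for $C\ge C_-$,*
$$\int_{\mathcal G_C^c}p_M(\mathcal T)\,d\Pi_C(M)\le\exp(-3F(C)),$$
*and every $M\in\mathcal G_C$ satisfies $\rho(M)=(1+o(1))\sqrt d/C+O(\sqrt{C/n})$.*

Call a sequence $C=C_n$ *admissible* if $C_-\le C=o(n)$ and $C\ge n^{1/2+\alpha}$ for some fixed $\alpha>0$. Since $C_*\asymp(dn)^{2/7}$, our assumption on $d$ makes $C_*$ admissible.

**Proposition 2.4.** *Let $C$ be admissible. On an extension of the probability space of $A$ there is a random variable $\Lambda\ge0$ such that $\mathbb E\Lambda\le(1+o(1))F(C)$ and, with high probability, $R_C\le\Lambda$.*

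## 3. Main results

The two bounds determine the regret.

**Theorem 3.1.** *For every admissible sequence $C$, we have $R_C/F(C)\to1$ in probability. That is,*
$$\log m_C(A)=\log p_P(A)-(1+o_{\mathbb P}(1))\Big(\frac{CT}2+\frac{d^2V}{2C^6}\Big).$$

*Proof.* Write $F=F(C)$ and note that $F=o(n^2)$. For each fixed $\gamma$, Propositions 2.2 and 2.4 give $1-\gamma\le R_C/F\le\Lambda/F$ with high probability. Since $\Lambda\ge0$, this implies $\mathbb E(1-\Lambda/F)_+\to0$. Together with $\mathbb E\Lambda/F\le1+o(1)$, it gives $\mathbb E(\Lambda/F-1)_+\to0$. Hence both ratios tend to one in probability. ∎

### 3.1. The selected penalty

**Theorem 3.2.** *With high probability the maximum in* (EB) *is attained. Every choice of maximizer satisfies*
$$\frac{\widehat C}{C_*}\to1\qquad\text{and}\qquad\frac{R_{\widehat C}}{C_*T}\to\frac7{12}$$
*in probability. In particular, $\widehat C\asymp n^{4/7}$ for the prior of* (REG).

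*If $C$ is instead given a prior density on $[C_-,\infty)$ that is at least $\exp(-n)$ on $[C_*/2,C_*]$, then the posterior law of $C/C_*$ concentrates at $1$ in probability.*

*Proof.* Put $F_*=F(C_*)=\frac7{12}C_*T$, so that $n^{3/2}\lesssim F_*=o(n^2)$. We have
$$F(tC_*)=\frac{6t+t^{-6}}7\,F_*.$$
Given $\gamma>0$, there is $\beta>0$ such that the fraction is at least $1+3\beta$ whenever $|t-1|\ge\gamma$. By Proposition 2.2, with high probability $R_C\ge(1+2\beta)F_*$ for all $C\ge C_-$ with $|C/C_*-1|\ge\gamma$. By Theorem 3.1, with high probability $R_{C_*}\le(1+\beta)F_*$.

As $m_C(A)$ is continuous in $C$, the maximum is attained and $|\widehat C/C_*-1|<\gamma$. The same two results show that $\min_{C\ge C_-}R_C/F_*\to1$ in probability.

For the last statement, Lemma 2.1 gives $m_C\ge m_{C_*}/2$ on an interval of length $C_*/(nd+1)$ ending at $C_*$. The posterior mass of $\{|C/C_*-1|\ge\gamma\}$ is therefore at most $\exp(O(n)-\beta F_*)$. ∎

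**Remark 3.3.** The cutoff in (EB) cannot simply be removed. Let $d=n+1$ and fix $n$. A symmetric matrix with off-diagonal entries in $[0,1]$ is PSD once its diagonal entries exceed $n$. Hence, as $C\to0$, the off-diagonal entries under $\Pi_C$ become independent and uniform, and $m_C$ tends to the law of $G(n,\frac12)$. If that is the true model, then $R_C\to0$, which beats every $C\ge C_-$ with high probability. For such small penalties, (REG) merely reproduces $A$ off the diagonal [18].

### 3.2. Posterior contraction

Write $\Pi_C(\cdot\mid A)$ for the posterior.

**Theorem 3.4.** *Fix $\gamma>0$. For every admissible sequence $C$,*
$$\Pi_C\Big(\Big|\rho(M)-\frac{\sqrt d}C\Big|\le\gamma\frac{\sqrt d}C+K\sqrt{\frac Cn}\ \Big|\ A\Big)\to1 \tag{3.1}$$
*in probability. Moreover, with $\rho_*=\sqrt d/C_*\asymp d^{3/14}n^{-2/7}$,*
$$\Pi_{\widehat C}\big(\,|\rho(M)/\rho_*-1|\le\gamma\ \big|\ A\big)\to1 \tag{3.2}$$
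*in probability.*

*Proof.* By Proposition 2.3 and Markov's inequality, the probability that $A\in\mathcal T$ and that
$$\int_{\mathcal G_C^c}p_M(A)\,d\Pi_C(M)\le\exp(-2F(C))\,p_P(A) \tag{3.3}$$
fails is at most $\exp(-F(C))$. Dividing (3.3) by $m_C(A)$ and applying Theorem 3.1 proves (3.1).

By a union bound, with high probability (3.3) holds at all grid points at once. Let $C'$ be the largest grid point not exceeding $\widehat C$. We have $\Pi_{\widehat C}\le2\Pi_{C'}$, $m_{\widehat C}(A)\ge m_{C_*}(A)$, and $F(C')\ge F(C_*)$. Therefore
$$\Pi_{\widehat C}(\mathcal G_{C'}^c\mid A)\le2\exp\big(R_{C_*}-2F(C_*)\big)\to0.$$
Finally, $C'/C_*\to1$ in probability, and $\sqrt{C_*/n}=o(\rho_*)$ because $C_*^3\asymp(dn)^{6/7}$. This proves (3.2). ∎

### 3.3. Error of the MAP estimate

To compare the posterior with its mode, we need the following estimate, proved in Appendix C. Its upper bound is a standard nuclear norm argument [12].

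**Proposition 3.5.** *With high probability, $\rho(P_C^*)\asymp C/n$ simultaneously for all $C\in[\sqrt n\log n,\,n]$.*

**Corollary 3.6.** *For the prior of* (REG), *the following hold with high probability.*

1. *The MAP estimate at $\widehat C$ has error of order $n^{-3/7}$. At $C_-$ it has error of order $n^{-1/2}\log n$.*
2. *The posterior at $\widehat C$ puts mass $1-o(1)$ on matrices with error of order $n^{-1/14}$. At $C=n^{2/3}$ it puts mass $1-o(1)$ on matrices with error $O(n^{-1/6})$.*

*Proof.* Take $d=n+1$ in Theorems 3.2 and 3.4 and apply Proposition 3.5. ∎

Thus the evidence chooses a penalty that is polynomially too large for the mode and polynomially too small for the posterior.

## 4. Examples

Take $d=n+1$. For $G(n,p)$ we have $T=np$ and $V=\binom n3(p(1-p))^{-3}$. Hence, in probability,
$$\widehat C\sim\frac{n^{4/7}}{p^{4/7}(1-p)^{3/7}},\qquad R_{\widehat C}\sim\frac7{12}\Big(\frac p{1-p}\Big)^{3/7}n^{11/7},\qquad\rho_*\sim\frac{p^{4/7}(1-p)^{3/7}}{n^{1/14}}.$$
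At $p=\frac12$ the selected penalty is asymptotic to $2n^{4/7}$.

More generally, let the latent vectors be independent samples from a fixed distribution whose support satisfies (1.1). This includes PSD stochastic block models with all block probabilities in $(0,1)$. Conditioning on the vectors and using the law of large numbers for $T$ and $V$, we obtain
$$\frac{\widehat C}{n^{4/7}}\to\Big(\frac{\mathbb E[w_{12}w_{23}w_{13}]}{\mathbb E\|X_1\|^2}\Big)^{1/7}\quad\text{in probability.}$$
No eigenvalue gap or separation between communities is required.

## 5. Conclusions

We have determined the leading-order evidence of the Bayesian model behind (REG), the penalty it selects, and the resulting errors. The trace penalty is meant to favor low rank, but the corresponding prior produces high-dimensional geometry. The selected penalty is set by the need to hide that geometry from the signed triangle count.

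Our analysis requires edge probabilities bounded away from $0$ and $1$, and it does not describe the evidence below $C_-$. At $C\approx\sqrt{n+d}$ the estimates that isolate the triangle term lose their small parameter. The formula for $C_*$ reaches this scale at $d=n^{3/4}$ and at $d=n^{4/3}$, and it would be interesting to know what is selected beyond those points. We have also left open the error of the posterior mean, which may be much smaller than that of a posterior draw.

## Appendix A. Proof of the lower bound on the regret

We use the following standard facts [16].

- An $n\times n$ matrix with independent, centered, bounded entries has norm $O(\sqrt n)$ with high probability. For Gaussian $g$, with high probability $\|g\|\lesssim\sqrt{n+d}$ and $\|gg^\top-dI\|\lesssim\sqrt{n(n+d)}$.
- (Gaussian isoperimetry.) A standard Gaussian vector lies farther than $s$ from a set of measure at least $\frac12$ with probability at most $\exp(-s^2/2)$.
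- (Hanson–Wright.) If $\zeta$ has independent, centered, bounded coordinates, then $\zeta^\top Y\zeta$ deviates from its mean by more than $t$ with probability at most $2\exp(-c\min\{t^2/\|Y\|_F^2,\ t/\|Y\|\})$.
- (Hoeffding.) For symmetric $Y$ and $M\in\mathcal F$,
$$p_M\big(\langle A-M,Y^{\rm off}\rangle\le-t\big)\le\exp\big(-t^2/\|Y^{\rm off}\|_F^2\big). \tag{A.1}$$

We also need the bound
$$\|w\circ Y\|\le K\|Y\|\qquad\text{for all } Y. \tag{A.2}$$
To see it, note that $\|X_i\|\le1$. By (1.1), $w_{ij}=\chi(X_i,X_j)$ for a fixed smooth function $\chi$ compactly supported in $(-\pi,\pi)^{2r}$. The Fourier coefficients of $\chi$ are absolutely summable. Each Fourier mode multiplies $Y$ on the left and right by diagonal unitary matrices, which proves (A.2).

### A.1. Typical graphs and regular Gram matrices

Let $\xi=w\circ(A-P)^{\rm off}$, and let $U$ be its strictly upper triangular part. For $i<j$ set
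$$h_{ij}=(U^\top U)_{ij}=\sum_{k<i}\xi_{ki}\xi_{kj}.$$
Then $h_e$ depends only on pairs preceding $e$, and $\sum_eh_e\xi_e$ is the weighted signed triangle count. Let $\mathcal T$ be the set of graphs satisfying
$$\|U\|+\|A-P\|\le K\sqrt n,\qquad\max_e|h_e|\le\sqrt n\log n,\qquad\sum_eh_e^4\le n^4\log n,$$
$$\Big|\sum_eh_e\xi_e\Big|\le n^{3/2}\log n,\qquad\sum_ew_eh_e^2\le V+n^{5/2}\log n.$$

**Lemma A.1.** *We have $p_P(\mathcal T)\to1$. Also, with high probability, $B=gg^\top/C$ and $H=w\circ B^{\rm off}$ satisfy*
$$\|g\|\le K\sqrt{n+d},\qquad\|B^{\rm off}\|+\|H\|\le Kq\sqrt n,$$
$$\sum_eB_e^2=(1+o(1))\binom n2\frac d{C^2},\qquad\sum_{i<j<k}H_{ij}H_{jk}H_{ik}=(1+o(1))\,\theta V.$$

We fix a deterministic tolerance for the $o(1)$ terms and call such $g$ and $B$ *regular*. By scaling, the regularity of $g$ does not depend on $C$.

*Proof.* The operator norm bounds follow from the facts above.

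Each $h_e$ is a sum of fewer than $n$ independent, centered, bounded terms. Hoeffding's inequality bounds the maximum, and $\mathbb Eh_e^4\lesssim n^2$. Since $\mathbb E\xi_e^2=w_e$, the centered sum $\sum h_e\xi_e$ has variance $V$, and $\sum w_eh_e^2$ has mean $V$. The variable $h_{ij}$ depends only on columns $i$ and $j$ of $U$, so the latter sum has variance $O(n^5)$. Markov's and Chebyshev's inequalities give $p_P(\mathcal T)\to1$.

Let $g_i$ be the rows of $g$. The sum $\sum_{i<j}(g_i\cdot g_j)^2$ has mean $\binom n2d$ and variance $O(n^3d^2)$. For $\tau_{ijk}=(g_i\cdot g_j)(g_j\cdot g_k)(g_k\cdot g_i)$ we have
$$\mathbb E[\tau_{ijk}\mid g_i,g_j]=(g_i\cdot g_j)^2,\qquad\mathbb E[\tau_{ijk}\mid g_i]=\|g_i\|^2,\qquad\mathbb E\tau_{ijk}=d.$$
Triples sharing three, two, or one nodes have covariance $O(d^3)$, $O(d^2)$, or $O(d)$, respectively. Thus $\sum w_{ij}w_{jk}w_{ik}\tau_{ijk}$ has mean $dV$ and variance $O(n^3d^3+n^4d^2+n^5d)=o(d^2V^2)$. Chebyshev's inequality completes the proof. ∎

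### A.2. Proof of Proposition 2.3

Put $s^2=8F(C)$. Let $\mathcal G_C$ consist of the matrices that can be written as
$$M=P+B+N+D,$$
where $B$ is regular and $N,D$ are symmetric with
$$\|N\|_F\le Kqs,\qquad\|D\|_*\le2s^2/C,\qquad\|D^{\rm off}\|_F\le2s. \tag{A.3}$$
For such $M$, we have $\rho(M)=(1+o(1))\sqrt d/C+O(s/n)$. Here $s/n\lesssim\sqrt{C/n}+\theta\sqrt n$ and $\theta\sqrt n\le q^2\sqrt d/C$. This proves the claim about $\rho$.

By isoperimetry, except with probability $\exp(-s^2/2)$ we can write $g=\bar g+u$ with $\bar g$ regular and $\|u\|_F\le s$. Take
$$B=\bar g\bar g^\top/C,\qquad N=(\bar gu^\top+u\bar g^\top)/C,\qquad D=uu^\top/C-P.$$
Since $T\le s^2/C$, the first two bounds in (A.3) hold.

Suppose the third fails and $M\in\mathcal F$. For $A\in\mathcal T$,
$$\langle A-P,D^{\rm off}\rangle\le\|(A-P)^{\rm off}\|\,\|D\|_*\lesssim qs^2.$$
Under $p_M$, the mean of the left side is
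$$\|D^{\rm off}\|_F^2+\langle B^{\rm off},D\rangle+\langle N,D^{\rm off}\rangle\ge\|D^{\rm off}\|_F^2-Kq^2s^2-Kqs\|D^{\rm off}\|_F.$$
The gap is at least $\frac12\|D^{\rm off}\|_F^2$, so (A.1) gives $p_M(\mathcal T)\le\exp(-s^2)$. Altogether,
$$\int_{\mathcal F\setminus\mathcal G_C}p_M(\mathcal T)\,d\mathcal W_C(M)\le2\exp(-4F(C)).$$
Dividing by $\mathcal W_C(\mathcal F)=\exp(-o(F(C)))$ proves the proposition. ∎

### A.3. The cost of the missing triangles

**Lemma A.2.** *Fix $\gamma>0$. Uniformly over $C\ge C_-$ with $\theta^2V\ge\gamma CT$ and over $M\in\mathcal G_C\cap\mathcal F$,*
$$p_M(\mathcal T)\le\exp\big(-(1-o(1))\,\theta^2V/2\big).$$

*Proof.* The hypothesis gives $s^2\asymp\theta^2n^3$. Hence
$$\theta V\asymp n^{3/2}s,\qquad n^{3/4}\lesssim s\lesssim nq^3.$$
We work under $p_M$. Let $\Delta=(M-P)^{\rm off}$ and $\zeta_e=w_e(A_e-M_e)$. The $\zeta_e$ are independent, centered, and bounded, and $\xi_e=w_e\Delta_e+\zeta_e$. Split $U=U_0+U_1+Z$ into the strictly upper triangular parts of $H$, of $w\circ(N+D)$, and of $\zeta$. Note that $\|H\|_F\lesssim qn$ and $\|U_1\|_F\lesssim s$.

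*Step 1: the drift of the triangle count.* We have
$$2\sum_ew_eh_e\Delta_e=\operatorname{tr}(UHU^\top)+\big\langle w\circ(U^\top U)^{\rm off},\,N+D\big\rangle.$$
On $\mathcal T$, (A.2) gives $\|w\circ(U^\top U)^{\rm off}\|\lesssim n$. By (A.3), the inner product is $O(n^{3/2}qs+ns^2/C)=o(\theta V)$.

Next,
$$\operatorname{tr}(UHU^\top)=\operatorname{tr}(U_0HU_0^\top)+\big[2\langle UH,U_1\rangle-\operatorname{tr}(U_1HU_1^\top)\big]+\big[2\langle U_0H,Z\rangle+\operatorname{tr}(ZHZ^\top)\big].$$
The first term equals $2\sum_{k<i<j}H_{ki}H_{kj}H_{ij}=(2+o(1))\theta V$. On $\mathcal T$, the first bracket is $O(qn^{3/2}s+q\sqrt n\,s^2)=o(\theta V)$.

The second bracket is a linear form plus a quadratic form in $\zeta$. The coefficients of the linear form have Euclidean norm at most $2\|U_0H\|_F\lesssim q^2n^{3/2}$. The matrix of the quadratic form is block diagonal, with one principal submatrix of $H$ for each row of $Z$. It has zero diagonal, Frobenius norm $O(qn^{3/2})$, and operator norm $O(q\sqrt n)$. By the Hoeffding and Hanson–Wright inequalities and $s\le n$, this bracket exceeds $\sqrt q\,n^{3/2}s$ in absolute value with probability at most $4\exp(-cs^2/\sqrt q)\le\exp(-s^2)$.

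Let $\mathcal T'$ be $\mathcal T$ with that event removed. On $\mathcal T'$,
$$-\sum_eh_e\zeta_e=\sum_ew_eh_e\Delta_e-\sum_eh_e\xi_e=(1+o(1))\,\theta V. \tag{A.4}$$

*Step 2: an exponential martingale.* Let $\psi_e(x)=\log\mathbb E\exp(x\zeta_e)$. Since $h_e$ depends only on earlier pairs,
$$\mathbb E\exp\sum_e\big[-\theta h_e\zeta_e-\psi_e(-\theta h_e)\big]=1. \tag{A.5}$$
The variance of $\zeta_e$ is $w_e^2M_e(1-M_e)\le w_e+K|\Delta_e|$. So for $|x|\le1$,
$$\psi_e(x)\le\tfrac12(1+K|x|)\,x^2\,(w_e+K|\Delta_e|).$$
On $\mathcal T$ we have $|\theta h_e|\le q^3\log n=o(1)$. Since $\|\Delta\|_F\lesssim qn$, Cauchy–Schwarz gives $\sum h_e^2|\Delta_e|\lesssim n^3q\sqrt{\log n}=o(V)$. Thus
$$\sum_e\psi_e(-\theta h_e)\le(1+o(1))\,\theta^2V/2.$$
By (A.4), the exponent in (A.5) is at least $(1-o(1))\theta^2V/2$ on $\mathcal T'$. Markov's inequality gives the required bound for $p_M(\mathcal T')$. The removed probability $\exp(-s^2)$ is negligible because $s^2\ge4\theta^2V$. ∎

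### A.4. Proof of Proposition 2.2

Let $\Gamma$ be the orthogonal projection onto the range of $P$, and let
$$\mathcal S=\{M:\langle M,\Gamma\rangle\ge(1-\gamma)T\}.$$
On $\mathcal T$ we have $\langle A,\Gamma\rangle\ge T-Kr\sqrt n$. Under $p_M$, the mean of $\langle A,\Gamma\rangle$ is $\langle M^{\rm off},\Gamma\rangle\le\langle M,\Gamma\rangle$. As $\|\Gamma\|_F^2\le r$, (A.1) gives
$$p_M(\mathcal T)\le\exp(-cn^2)\qquad\text{for } M\in\mathcal F\setminus\mathcal S. \tag{A.6}$$

Under $\mathcal W_C$, the variable $C\langle M,\Gamma\rangle$ is chi-squared with at most $rd$ degrees of freedom, and $d=o(Cn)$. Chernoff's bound with parameter $(1-\gamma)/2$ gives
$$\mathcal W_C(\mathcal S)\le\gamma^{-rd/2}\exp\big(-(1-\gamma)^2CT/2\big).$$
By Lemma 2.1, it follows that
$$\Pi_C(\mathcal S)\le\exp\big(-(1-\gamma)^2CT/2+o(Cn)\big). \tag{A.7}$$

If $\theta^2V<\gamma CT$, then $CT/2\ge(1-\gamma)F(C)$, and we use only (A.6) and (A.7). Otherwise we use Proposition 2.3 outside $\mathcal G_C$, (A.6) outside $\mathcal S$, and the product of the bounds in (A.7) and Lemma A.2 on $\mathcal G_C\cap\mathcal S$. In both cases, after decreasing $c$,
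$$m_C(\mathcal T)\le\exp\big(-\min\{(1-\gamma)^4F(C),\,cn^2\}\big).$$

Now $\mathbb E[\mathbf 1_{\mathcal T}\exp(-R_C)]=m_C(\mathcal T)$ under the true law. By Markov's inequality and a union bound, with high probability $R_C\ge-\log m_C(\mathcal T)-n$ at every grid point. Passing from $C$ to the grid point below it changes $F$ by a factor $1+o(1)$ and, by Lemma 2.1, increases $R_C$ by at most $\log2$. After renaming $\gamma$ and $c$, this proves the claim for $C\le n^3$.

Finally, let $C>n^3$. A graph in $\mathcal T$ has $k$ edges with $\epsilon n^2/4\le k\le n^2$, and $p_M(A)\le(\operatorname{tr}M)^k$. The chi-squared moment formula gives
$$m_C(A)\le\frac1{\mathcal W_C(\mathcal F)}\Big(\frac{nd+2k}C\Big)^k\le\exp(-cn^2\log n).$$
Since $p_P(A)\ge\epsilon^{n^2}$, we obtain $R_C\ge n^2$. ∎

## Appendix B. Proof of the upper bound on the regret

### B.1. The coupling

Write a sample from $\mathcal W_C$ as $M=yy^\top+W$, where $W=zz^\top/C$. Here $y\in\mathbb R^{n\times r}$ has independent $N(0,1/C)$ entries, and $z\in\mathbb R^{n\times(d-r)}$ is an independent standard Gaussian matrix.

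Let $\phi$ be truncation to $[-\kappa,\kappa]$, where $\kappa=(\log n)^{-1/4}\ge\delta$. Put $\sigma_e=\phi((yy^\top-P)_e)$. Let $\mathcal E$ be the event that all off-diagonal entries of $W$ and of $yy^\top-P$ lie in $[-\kappa,\kappa]$. We define two laws for $(y,z,A)$.

Under $\mathsf P$, the pair $(y,z)$ has the law just described, and the $A_e$ are conditionally independent Bernoulli variables with parameters $P_e+\phi(W_e)+\sigma_e$. On $\mathcal E$, these parameters equal $M_e$ and $M\in\mathcal F$. Hence, for every graph $a$,
$$m_C(a)\ge\mathsf P(A=a,\ \mathcal E). \tag{B.1}$$

Under $\mathsf Q$, the mean of $y$ is shifted to $X$, the law of $z$ is unchanged, and the two remain independent. The edges are then drawn in lexicographic order. Given $y$, $z$, and the earlier edges, $A_e$ is Bernoulli with parameter
$$\pi_e=P_e+\phi(W_e)-b_e,\qquad b_e=\mathbb E_{\mathsf Q}\big[\phi(W_e)\mid A_f,\ f\prec e\big].$$
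This is a valid recursive definition, since $b_e$ involves only the earlier steps and $|\pi_e-P_e|\le2\kappa$.

Averaging $\pi_e$ given the earlier edges yields $P_e$. So *under $\mathsf Q$ the graph has law exactly $p_P$*. The cost of the coupling is determined by the corrections $b_e$.

**Lemma B.1.** *For admissible $C$, we have $\sum_ew_e\,\mathbb E_{\mathsf Q}b_e^2\le(1+o(1))\,\theta^2V$.*

*Proof.* Define
$$\ell_f=\pi_f^{A_f}(1-\pi_f)^{1-A_f},\qquad G_f=\frac{2A_f-1}{\ell_f}=\frac{A_f-\pi_f}{\pi_f(1-\pi_f)},\qquad G_S=\prod_{f\in S}G_f.$$

*Step 1: a second moment bound.* Given $z$ and the edges before $f$, the variable $G_f$ has mean zero and variance at most $v_f=(1+K\kappa)w_f$. We claim that, for coefficients $a_S$ depending only on $z$,
$$\mathbb E_{\mathsf Q}\Big[\Big(\sum_Sa_SG_S\Big)^2\ \Big|\ z\Big]\le\sum_Sa_S^2\prod_{f\in S}v_f. \tag{B.2}$$
Let $f$ be the last pair that occurs, and write the sum as $Y_0+G_fY_1$. Both $Y_0$ and $Y_1$ are determined by $z$ and the earlier edges. The left side is therefore at most $\mathbb E[Y_0^2\mid z]+v_f\mathbb E[Y_1^2\mid z]$, and induction proves the claim.

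*Step 2: integration by parts.* Fix $e=ij$ with $i<j$, and write $\mathbb E_e$ for expectation under $\mathsf Q$ given the edges before $e$. Under this conditioning, the $b_f$ with $f\prec e$ are constants. The conditional density of $z$ with respect to Gaussian measure is proportional to $\prod_{f\prec e}\ell_f$.

For a set $S$ of pairs preceding $e$,
$$G_S\prod_{f\prec e}\ell_f=\pm\prod_{f\prec e,\ f\notin S}\ell_f,$$
with a sign that does not depend on $z$. The right side is locally Lipschitz in $z$, and almost everywhere
$$\nabla_{z_u}\ell_{uk}=\ell_{uk}\,G_{uk}\,\phi'(W_{uk})\,z_k/C.$$
For $u\ne j$, Gaussian integration by parts in the row $z_u$ therefore gives
$$\mathbb E_e[G_SW_{uj}]=\frac1C\sum_{k:\ uk\prec e,\ uk\notin S}\mathbb E_e\big[\phi'(W_{uk})\,G_{S\cup\{uk\}}\,W_{kj}\big], \tag{B.3}$$
where $uk$ is read as an unordered pair of distinct nodes.

Write $\approx$ for equality up to an error whose $L^2(\mathsf Q)$ norm is $n^{-\omega(1)}$. Under $\mathsf Q$ the matrix $z$ is standard Gaussian, so Lemma 2.1 applies. The $G_f$ are bounded, and the entries of $W$ have polynomially bounded fourth moments. Thus $b_e\approx\mathbb E_eW_{ij}$, and for bounded $|S|$ we may replace $\phi'$ by $1$ in (B.3) up to $\approx$.

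*Step 3: expansion in trails.* Let $\alpha$ be as in the definition of admissibility, and fix an integer $L>4/\alpha$. Start from $u=i$ and $S=\emptyset$, and apply (B.3) repeatedly. Stop when the moving index reaches $j$, or after $L$ steps. This gives
$$b_e\approx\sum_{l=2}^LC^{-l}\,\mathbb E_e\Big[W_{jj}\sum_{\tau\in\mathcal A_l}G_\tau\Big]+C^{-L}\,\mathbb E_e\Big[\sum_{\tau\in\mathcal B}G_\tau W_{\mathrm{end}(\tau),j}\Big]. \tag{B.4}$$
The sums run over walks from $i$ whose steps are distinct pairs preceding $e$. Those in $\mathcal A_l$ have length $l$ and first reach $j$ at their last step. Those in $\mathcal B$ have length $L$ and avoid $j$. There is no term with $l=1$, since $e$ does not precede itself.

We have $|\mathcal A_l|\le n^{l-1}$ and $|\mathcal B|\le n^L$, and at most $L!$ walks use the same set of pairs. We bound the $L^2$ norm of each term in (B.4) by Jensen's inequality and (B.2).

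- The walks in $\mathcal A_2$ are exactly $i,k,j$ with $k<i$. Since $\|W_{jj}\|_{L^2}=(1+o(1))d/C$, they contribute at most $(1+o(1))\,\theta\,(\sum_{k<i}w_{ki}w_{kj})^{1/2}$.
- Each term with $l\ge3$ contributes $O(\theta\sqrt n\,(\sqrt n/C)^{l-2})=o(\theta\sqrt n)$.
- The last term contributes $O((\sqrt n/C)^L\sqrt d/C)=O(n^{-4})$. This is $o(\theta\sqrt n)$ because $\theta\ge n^{-3}$.

These estimates are uniform in $e$. Since $\sum_{i<j}w_{ij}\sum_{k<i}w_{ki}w_{kj}=V$, Minkowski's inequality gives
$$\Big(\sum_ew_e\,\mathbb E_{\mathsf Q}b_e^2\Big)^{1/2}\le(1+o(1))\,\theta\sqrt V+o(\theta n^{3/2}).\qquad∎$$

### B.2. Proof of Proposition 2.4

Let $\lambda=\log(d\mathsf Q/d\mathsf P)$. The shift of $y$ has relative entropy $C\|X\|_F^2/2=CT/2$. The two Bernoulli parameters for $A_e$ differ by $b_e+\sigma_e$, and both are within $2\kappa$ of $P_e$. The chain rule and Taylor's theorem give
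$$\mathbb E_{\mathsf Q}\lambda=\frac{CT}2+\frac{1+O(\kappa)}2\sum_ew_e\,\mathbb E_{\mathsf Q}(b_e+\sigma_e)^2.$$
We have $\mathbb E_{\mathsf Q}\sigma_e^2\le2/C+r/C^2$, so $\sum_ew_e\mathbb E_{\mathsf Q}\sigma_e^2\lesssim n^2/C=o(Cn)$. By Lemma B.1 and Minkowski's inequality,
$$\mathbb E_{\mathsf Q}\lambda\le(1+o(1))F(C).$$

Next, $\mathsf Q(\mathcal E)\to1$. For $W$ this is Lemma 2.1. For $y$ it holds because, with high probability, every row of $y-X$ has norm $O(\sqrt{(\log n)/C})$. By (B.1),
$$\mathbb E_{\mathsf Q}\big[\mathbf 1_{\mathcal E}\exp(R_C-\lambda)\big]=\sum_a\frac{p_P(a)}{m_C(a)}\,\mathsf P(A=a,\ \mathcal E)\le1.$$
Markov's inequality now gives $R_C\le\lambda+\log n$ with high probability under $\mathsf Q$.

Take $\Lambda=\lambda_++\log n$. Since $\mathbb E_{\mathsf Q}\lambda_-\le\mathbb E_{\mathsf Q}\exp(-\lambda)=1$, we have $\mathbb E_{\mathsf Q}\Lambda\le(1+o(1))F(C)$. The graph has law $p_P$ under $\mathsf Q$, so this is the required extension. ∎

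## Appendix C. Proof of Proposition 3.5

Assume $A\in\mathcal T$, so that $\|\xi\|\lesssim\sqrt n$ and $\|\xi\|\le C/2$. Write $P^*=P_C^*$ and $D=P^*-P$.

Multiplying the $i$th latent vector of $P^*$ by $t\in(0,1]$ preserves feasibility. The derivative of the objective at $t=1$ is therefore nonnegative, which gives
$$CP_{ii}^*\le\deg(i)-\sum_{j\ne i}(1-A_{ij})\frac{P_{ij}^*}{1-P_{ij}^*}. \tag{C.1}$$
In particular $P_{ii}^*\le n/C$, as shown in [18].

*Upper bound.* The functions $\log x$ and $\log(1-x)$ have second derivative at most $-1$ on $(0,1)$. Comparing the objective at $P^*$ and at $P$ gives
$$\tfrac12\|D^{\rm off}\|_F^2\le\langle\xi-CI,D\rangle.$$
Let $\Gamma$ be the orthogonal projection onto the range of $P$. The part $(I-\Gamma)D(I-\Gamma)$ of $D$ is PSD, so its contribution to the right side is nonpositive. The remainder $\Gamma D+(I-\Gamma)D\Gamma$ has nuclear norm at most $2\sqrt r\,\|\Gamma D\|_F$. Moreover,
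$$\|\Gamma D\|_F\le\|D^{\rm off}\|_F+\sqrt r\max_i|D_{ii}|,\qquad\max_i|D_{ii}|\le n/C+1\le C.$$
Hence $\|D^{\rm off}\|_F^2\lesssim C\|D^{\rm off}\|_F+C^2$, and so $\|D^{\rm off}\|_F\lesssim C$.

*Lower bound.* Sum (C.1) over $i$, and bound the convex function $x/(1-x)$ from below by its tangent at $P_{ij}$. This gives
$$C\operatorname{tr}P^*\le\langle\xi,P\rangle+\epsilon^{-2}\sum_{i\ne j}|D_{ij}|\lesssim n^{3/2}+n\|D^{\rm off}\|_F.$$
On the other hand,
$$\operatorname{tr}P^*\ge\mathbf 1^\top P^*\mathbf 1/n\ge\epsilon(n-1)-\|D^{\rm off}\|_F.$$
For $\sqrt n\log n\le C\le n$, these inequalities imply $\|D^{\rm off}\|_F\gtrsim C$. ∎
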